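# The Price of Anonymity in Distributed Multi-Channel Selection with Silent Collisions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several sniffers must each find the best $M$ of $K$ Bernoulli channels within $T$ slots. They share a clock and know their number, but have no identifiers and exchange no messages. Collisions are not announced and may corrupt observations adversarially. Let $\Delta$ be the unknown gap between the $M$th and $(M+1)$th means. With identifiers, the error decays with an exponent of order $\Delta^2$. We prove that no anonymous protocol achieves this at all gaps, even with two sniffers and two channels. For any fixed numbers of sniffers and channels, both at least two, an exponent of order $\Delta^2/\ln^\beta(1/\Delta)$ is attainable at all small gaps if and only if $\beta>1$. The cause is a Kraft-type inequality: protection against different gaps is paid for out of the entropy of the probing schedule. For well-separated gaps and a fixed number of sniffers not exceeding $K$, we determine the whole region of attainable exponents up to constants. Order $\ln K$ such gaps, and no more, can be served at once without loss. The price of anonymity stays unbounded when the damage done by each collision is fixed in advance.**

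## I. INTRODUCTION

Active sniffers measure a wireless channel by probing it, and two probes sent on the same channel disturb each other. Xue *et al.* [1] modeled channel selection by such devices as a fixed-budget exploration bandit problem. In their hardest scenario the sniffers belong to different administrators and cannot communicate. They proposed two algorithms for it. FDSME-VC avoids collisions by a round-robin schedule, which requires the sniffers to hold distinct indices. FDSME uses no indices and lets collisions happen. Its analysis assumes that a collision harms the observed reward, but does not specify how.

Handing out distinct indices is already a form of coordination. We therefore ask the question behind FDSME: can identical sniffers, whose probes silently disturb each other, select channels as reliably as coordinated ones?

Identical sniffers can separate only through randomness, and they face a dilemma. If they hold their random choices for a long time, two of them too often follow the same schedule throughout. If they hop quickly, a steady fraction of every stretch of probes is corrupted, which can hide a small gap. A holding time of order $\Delta^{-2}$ balances the two dangers, but $\Delta$ is unknown. We show that no protocol escapes this dilemma, however it adapts to its observations.

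All results assume a common clock, Bernoulli rewards and a known number $n\ge2$ of sniffers. Our contributions are the following.

- **A converse for all anonymous protocols (Theorem 3).** Against adaptive interference, the error exponents at well-separated gaps satisfy $\sum_k E(\Delta_k)/\Delta_k^2=O(\ln K/K)$. With identifiers and $n\le K$, every term of this sum can be of order $1/K$.
- **Two algorithms (Theorems 1 and 2).** The first has exponentially small error on every instance with a positive gap. The second uses each probe for several gaps at once.
- **Sharp consequences (Corollaries 1–3).** For fixed $n$ and $K$, the exponent $\Delta^2/\ln^\beta(1/\Delta)$ is attainable exactly when $\beta>1$. For well-separated gaps and $n\le K$, the attainable region is determined within a factor $O(\ln n)$.
- **Non-adaptive interference (Theorem 4).** A smaller but still unbounded loss is proved when the effect of collisions is fixed before monitoring starts.

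Section II reviews earlier work and Section III sets up the model. Section IV gives the algorithms and Section V the converse. Section VI combines them, and Section VII lists what remains open.

## II. RELATED WORKS

For a single learner, Bubeck *et al.* [2] gave the accept-and-reject algorithm for top-$M$ identification. Carpentier and Locatelli [3] showed that not knowing the instance costs a factor $\log K$ in the exponent. That factor is bounded for fixed $K$, whereas ours is unbounded at $K=2$. Balagopalan *et al.* [4] convert fixed-confidence algorithms into fixed-budget ones, at a logarithmic cost, by dividing the budget among confidence levels. Our first algorithm divides its budget similarly.

Collaborative identification without collisions is studied in [5]–[7]. Xu *et al.* [8] treat top-set identification by distinguishable agents whose actions form a joint arm.

In multi-player bandits, anonymous players can separate when collisions are announced [9] or give zero reward [10], [11]. These methods need collisions to leave a statistical trace. Bubeck, Budzinski and Sellke [12] and Liu and Sellke [13] tolerate arbitrary feedback on collisions by avoiding collisions altogether. Liu and Sellke also determine the trade-off between regrets at different gaps. Their feedback model is the closest to ours, but their players are assigned distinct roles beforehand.

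Zhang, Combes and Yang [14] study the error exponent with which anonymous users acquire distinct identifiers over a memoryless channel. Their converse, like ours, changes measure to a law under which users are symmetric. In our model interference can leave no trace at all, and the task is to identify channels.

Several of our tools are borrowed. Virtual channels and cyclic schedules come from [1], and holding an arm for a block is common in multi-player bandits, e.g., [15]. We use the median of means and Lepskii's rule for choosing a scale [16]. Devroye *et al.* [17] proved that sub-Gaussian estimation of a finite-variance mean requires knowledge of the confidence level. Our result has a similar flavor, although our rewards are bounded. Hiding a signal by centering it at the observer's own prediction follows Kyle's model of insider trading [18]. Conditioning repeatedly until an entropy budget runs out is familiar from regularity and correlation-rounding arguments [19], [20]. We know of no earlier trade-off between error exponents that is caused by anonymity.

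## III. PROBLEM FORMULATION

### A. System Model

There are $K\ge2$ channels, $n\ge2$ sniffers and $T$ synchronized slots. Channel $j$ produces Bernoulli rewards with mean $\mu_j$, independently over channels and slots. In each slot a sniffer probes one channel or rests. A resting sniffer records $0$, and is said to be on a *virtual channel*. At the end each sniffer outputs $M$ channels, where $1\le M<K$.

A sniffer that is alone on a channel observes its reward. Sniffers that share a channel observe bits chosen by an *interference rule*, and are not told of the collision. The rule may be randomized. It may depend on the instance, the protocol, the current actions, and all past actions and observations.

A rule is *preset* if the collided observations are independent Bernoulli variables whose means are fixed in advance as a function of the slot, the channel and the set of colliding sniffers.

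An *anonymous protocol* specifies the probabilities of the next action, and of the final output, given a sniffer's own past. It may depend on $K,M,n,T$. All sniffers run the same protocol with independent randomness.

### B. Notations and Complexity Measurements

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and let $\Delta(\mu)=\mu_{(M)}-\mu_{(M+1)}>0$. As in [2], the gap $\gamma_j$ of channel $j$ is $\mu_j-\mu_{(M+1)}$ if $j$ is among the best $M$, and $\mu_{(M)}-\mu_j$ otherwise. With $\gamma_{(1)}\le\dots\le\gamma_{(K)}$, put

$$H_2=\max_i \frac{i}{\gamma_{(i)}^2},\qquad H^*=\max\Big\{H_2,\frac{16n}{\Delta(\mu)^2}\Big\},\qquad K'=\max\{K,16n\}.$$

Note that $H^*\le K'/\Delta(\mu)^2$.

Let $\mathrm{err}_T(\mu)$ be the supremum, over interference rules, of the probability that sniffer 1 outputs a wrong set. For a protocol specified for every $T$, define

$$\mathrm{err}_T(\Delta)=\sup_{\mu:\,\Delta(\mu)\ge\Delta}\mathrm{err}_T(\mu),\qquad E(\Delta)=\liminf_{T\to\infty}\frac1T\ln\frac1{\mathrm{err}_T(\Delta)}.$$

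We write $\mathrm{err}^\circ_T$ when only preset rules are allowed.

The benchmark is a system with identifiers. If $n\le K$ and sniffer $i$ probes channel $1+((t+i)\bmod K)$ in slot $t$, there are no collisions. By Hoeffding's inequality, the empirical top set is wrong with probability at most $K\exp(-\lfloor T/K\rfloor\Delta^2/2)$. Identifiers therefore give

$$E(\Delta)\ge \frac{\Delta^2}{2K}\quad\text{for all }\Delta\text{ at once}. \tag{1}$$

For $n>K$, padding with virtual channels gives (1) with $n$ in place of $K$.

Entropy $\mathbb H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The binary divergence satisfies

$$\mathrm{kl}(x,y)\ge2(x-y)^2,\qquad \mathrm{kl}(x,y)\le\tfrac{16}3(x-y)^2\ \text{ if }y\in[\tfrac14,\tfrac34]. \tag{2}$$

For events $A,B$ and real $z$, the Donsker–Varadhan inequality with test function $z\mathbf 1_A\mathbf 1_B$, together with $\ln(1+x)\le x$, gives

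$$I(\mathbf 1_A;\mathbf 1_B)\ge z\,\mathbb P(A\cap B)-(e^z-1)\,\mathbb P(A)\mathbb P(B). \tag{3}$$

## IV. ANONYMOUS MONITORING ALGORITHMS

### A. Elimination with Growing Blocks

Anonymous Block Elimination (ABE) devotes one round to each precision $2^{-\tau}$. Within a round, a sniffer holds a random channel for a whole block. Virtual channels keep its chance of choosing any given channel at most $1/(16n)$. Most blocks are then free of collisions, and a median discards the others.

---
**Algorithm 1** Anonymous Block Elimination (ABE)

**Input:** weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_\tau w_\tau\le1$. Put $L_\tau=28\cdot4^\tau$ and $B_\tau=\lfloor w_\tau T/L_\tau\rfloor$.

**Initialization:** active set $\mathcal A=\{1,\dots,K\}$, accepted set $\mathcal S=\varnothing$.

**For** $\tau=1,2,\dots$, as long as $B_\tau\ge1$:

1. Let $M'=M-|\mathcal S|$. If $M'\in\{0,|\mathcal A|\}$, rest until the end.
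2. Pad $\mathcal A$ with virtual channels to size $\max\{|\mathcal A|,16n\}$. In each of $B_\tau$ blocks of $L_\tau$ slots, hold an independent uniformly random element of the padded set.
3. For $j\in\mathcal A$, let $\hat\mu_j$ be a median of its block averages, or $0$ if there are none.
4. Let $x$ and $x'$ be the $M'$th and $(M'+1)$th largest estimates. Move $j$ to $\mathcal S$ if $\hat\mu_j\ge x'+2^{-\tau-1}$. Discard $j$ if $\hat\mu_j\le x-2^{-\tau-1}$.

**Return** $\mathcal S$, completed to size $M$ from $\mathcal A$.

---

Both algorithms rely on the following estimate.

**Lemma 1.** *Consider $B$ independent blocks. Each is used with probability $p$, and is used and bad with probability at most $p/8$. Call the other used blocks good. The good blocks outnumber the bad ones with probability at least $1-e^{-Bp/3}$.*

*Proof:* Apply Markov's inequality to $(\sqrt7)^{\#\text{bad}-\#\text{good}}$. Each block contributes a factor whose mean is at most

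$$1-p+\frac p8\sqrt7+\frac{7p}{8\sqrt7}=1-p+\frac{\sqrt7}4p\le1-\frac p3.\qquad\blacksquare$$

By Hoeffding's inequality, the average $\bar Y$ of $L\ge28/\varepsilon^2$ rewards of channel $j$ satisfies

$$\mathbb P\big(|\bar Y-\mu_j|\ge\varepsilon/4\big)\le2e^{-7/2}<1/16. \tag{4}$$

**Theorem 1.** *Let $\ell=\lfloor\log_2(1/\Delta(\mu))\rfloor+1$. Then ABE satisfies*

$$\mathrm{err}_T(\mu)\le2K\ell\exp\Big(-\frac{w_\ell T}{336H^*}\Big).$$

*Proof:* If $B_\ell=0$, the bound exceeds 1, so assume $B_\ell\ge1$. Put $\varepsilon=2^{-\tau}$. Call round $\tau$ *accurate* if every estimate of sniffer 1 has error less than $\varepsilon/4$.

Suppose that all earlier decisions are correct and that round $\tau$ is accurate. Let $u\ge\mu_{(M)}$ and $u'\le\mu_{(M+1)}$ be the $M'$th and $(M'+1)$th largest means in $\mathcal A$. Then $|x-u|<\varepsilon/4$ and $|x'-u'|<\varepsilon/4$. An accepted channel has mean above $u'$ and a discarded channel has mean below $u$, so the new decisions are correct. Moreover, every active channel with $\gamma_j\ge\varepsilon$ is decided.

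Hence accurate rounds produce the correct answer by round $\ell$. They also ensure that each channel active at the start of round $\tau$ has $\gamma_j\le2^{1-\tau}$, so that $4^\tau|\mathcal A|\le4H_2$. Since $4^\tau\le4/\Delta(\mu)^2$ for $\tau\le\ell$, the probability $p=1/\max\{|\mathcal A|,16n\}$ satisfies $L_\tau/p\le112H^*$.

Now condition on the history before round $\tau\le\ell$, with all earlier rounds accurate, and fix $j\in\mathcal A$. A block is *used* if sniffer 1 holds $j$. A used block is *bad* if another sniffer also holds $j$, or if the average of the true rewards deviates from $\mu_j$ by at least $\varepsilon/4$.

Whatever its active set, each other sniffer holds $j$ with probability at most $1/(16n)$. By (4), Lemma 1 applies. When the good blocks are in the majority, the median has error less than $\varepsilon/4$. Thus $\hat\mu_j$ fails with probability at most $e^{-B_\tau p/3}\le2\exp(-w_\ell T/(336H^*))$. Sum over $j$ and $\tau\le\ell$. ∎

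Compared with a lone sniffer, ABE pays the congestion term $n/\Delta(\mu)^2$ and the factor $w_\ell$. The weights must be summable over all precisions, which is the source of the logarithmic loss.

### B. Serving Several Gaps with the Same Probes

When channels are plentiful, dividing time among gaps is wasteful. In Multi-Digit Hopping (MDH), each sniffer scans the channels cyclically from a random offset. The offset has several digits, which are redrawn at different speeds. A difference in any one digit keeps two sniffers apart, so each digit can serve a different gap.

Put $\lambda=16n$ and $d=\max\{1,\lfloor\log_\lambda K\rfloor\}$, so that $\lambda^d\le K'$.

---
**Algorithm 2** Multi-Digit Hopping (MDH)

**Input:** gaps $0<\Delta_1<\dots<\Delta_m\le1$ and targets $0\le E_1\le\dots\le E_m$. Put $L_k=\lceil28/\Delta_k^2\rceil$ and $B_k=\lfloor3E_kT\rfloor$.

1. Divide time into $F=\lfloor T/K'\rfloor$ frames of $K'$ slots. The offset $c$ is a number with $d$ digits in base $\lambda$.
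2. For $k=1,\dots,m$, take the first digit with the fewest reserved frames. Reserve its next $B_k$ blocks of $L_k$ frames for scale $k$.
3. Redraw a digit uniformly at the start of each of its blocks. In unreserved frames it equals $0$.
4. In slot $s$ of a frame, probe channel $1+((s+c)\bmod K')$. Channels above $K$ are virtual.
5. For each $k$, estimate each mean by a median of its $B_k$ block averages, or by $0$ if $B_k=0$. Call $k$ *decisive* if its $M$th and $(M+1)$th largest estimates differ by at least $\Delta_k/2$.

**Return** the estimated top set of the largest decisive $k$, or any $M$ channels if there is none.

---

**Theorem 2.** *Let $T\ge K'$, and suppose that $g_k=E_k/\Delta_k^2$ satisfies*

$$\max_k g_k\le\frac1{348K'},\qquad\sum_k g_k\le\frac d{348K'}.$$

*Then MDH has $\mathrm{err}_T(\Delta_k)\le2mKe^{-E_kT}$ for every $k$.*

*Proof:* We have $F\ge T/(2K')$ and $B_kL_k\le87g_kT$. Each reservation therefore takes at most $F/2$ frames, and together they take at most $dF/2$. The least loaded digit always has load at most $F/2$, so all reservations fit.

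Two sniffers collide in a frame only if their offsets are equal. Fix a scale $l$ and a channel $j$. Call a block of scale $l$ bad if another sniffer draws the same digit as sniffer 1 for that block. Also call it bad if the true rewards of $j$, at the probes of sniffer 1, have an average that deviates by at least $\Delta_l/4$.

Rewards are independent of offsets, so blocks are bad independently. By (4), each is bad with probability at most $1/8$. Lemma 1 with $p=1$ shows that, except with probability $2mKe^{-E_kT}$, every estimate at every scale $l\ge k$ has error less than $\Delta_l/4$.

On this event, each decisive scale $l\ge k$ gives the true top set. If $\Delta(\mu)\ge\Delta_k$, scale $k$ itself is decisive. ∎

For $n\le K$, taking $m=1$ matches (1) up to a constant at any one gap chosen in advance. The difficulty lies entirely in serving many gaps with one protocol.

## V. LIMITS OF ANONYMOUS MONITORING

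Fix any anonymous protocol and any $T$. We will make two sniffers believe that the best channels are tied. Part of this deception is left to chance, and its cost bounds the error exponent. The rest is done by interference, which fails only on probes where a sniffer is almost sure to be alone. Such certainty is information about the other sniffer's schedule. At larger gaps it is cheap to condition on this information, and there is only a bounded amount of it.

Flipping the observed rewards and complementing the output exchanges $M$ and $K-M$. We may therefore assume $M\le K/2$.

### A. Masking a Gap

Let $\nu$ give mean $3/4$ to channels $1,\dots,M-1$ and mean $1/2$ to the others. Let $P$ be the law of the transcript

$$X=(a_1,y_1,\dots,a_T,y_T,\hat S)$$

of an undisturbed sniffer under $\nu$. Here $a_t$ is its action, $y_t$ its observation and $\hat S$ its output.

At most one $j\ge M$ has $P(\hat S=\{1,\dots,M-1,j\})>1/2$. At least $K-M\ge K/2$ indices remain, so we can fix $j\ge M$ with

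$$P(\hat S\ne\{1,\dots,M-1,j\})\ge\frac12,\qquad\sum_tP(a_t=j)\le\frac{2T}K. \tag{5}$$

Write $s_t=\mathbf 1\{a_t=j\}$. For $0<\Delta\le1/4$, let $\mu^\Delta$ be $\nu$ with the mean of $j$ raised to $1/2+\Delta$. Its gap is $\Delta$ and its top set is $\{1,\dots,M-1,j\}$.

A *side variable* is a finite-valued random variable $W$ jointly distributed with $X$. We write $P$ for the joint law as well. Given $W$, we construct a law $Q$ of $(W,X^1,X^2)$, where $i'=3-i$ denotes the partner of $i\in\{1,2\}$. Draw $W$ from its marginal, and then do the following for $t=1,\dots,T$.

1. Draw $a_t^1,a_t^2$ independently, with $a^i_t$ following $P(a_t\mid W,X_{<t}=X^i_{<t})$.
2. Call $V_t^i=(W,X^i_{<t},a^i_t)$ the *view* of sniffer $i$. Put
$$r_t^i=Q(s_t^{i'}=1\mid V_t^i),\qquad b_t^i=P\big(y_t=1\mid (W,X_{<t},a_t)=V_t^i\big).$$
The first quantity uses only the part of $Q$ already constructed.
3. Choose an *attenuation function* $h_t$ from views to $[0,1/4]$, and put $h_t^i=h_t(V_t^i)$.
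4. Draw $y_t^1,y_t^2$ independently, with means $b_t^i+\zeta_t^i$, where
$$\zeta_t^i=h_t^i\,(r_t^i-s_t^{i'})\,\mathbf 1\{s_t^i=1,\ |b_t^i-\tfrac12|\le\tfrac14\}.$$

Finally, draw the two outputs independently from their conditional laws under $P$.

The means in step 4 lie in $[0,1]$, and $\mathbb E_Q[\zeta_t^i\mid V_t^i]=0$. By induction, **each $(W,X^i)$ has law $P$, and $Q$ is symmetric in the two sniffers.** In particular, $r_t^i$ is the same function of the view for both $i$, so $h_t$ may depend on it.

**Lemma 2.** *For every side variable, all attenuation functions and every $0<\Delta\le1/4$,*

$$I_Q(X^1;X^2\mid W)\le11\sum_t\mathbb E_Q\big[s_t^1(h_t^1)^2r_t^1\big], \tag{6}$$

$$\ln\frac1{4\,\mathrm{err}_T(\Delta)}\le44\Big(I(W;X)+\sum_t\mathbb E_Q\big[s_t^1(\Delta-h_t^1r_t^1)^2\big]\Big). \tag{7}$$

*If every $h_t$ depends only on $W$, then (7) also holds for $\mathrm{err}^\circ_T$.*

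*Proof:* The left side of (6) is the divergence of $Q$ from the law obtained by setting every $\zeta$ to zero. By the chain rule it equals $\sum_{i,t}\mathbb E_Q\,\mathrm{kl}(b_t^i+\zeta_t^i,b_t^i)$. Now (6) follows from (2), symmetry and

$$\mathbb E_Q[(\zeta_t^i)^2\mid V_t^i]\le s_t^i(h_t^i)^2r_t^i(1-r_t^i).$$

For (7), run the protocol on $\mu^\Delta$ with the following interference rule. It draws $W$ from its marginal, independently of the sniffers. When sniffers 1 and 2 both probe $j$ in slot $t$, it gives them independent bits with means $1/2+\Delta-h_t(V^i_t)$. We set $h_t=0$ on views of $P$-probability zero. Every other collided observation is an independent sample with the true mean. Let $P'$ be the resulting law of $(W,X^1,X^2)$. It does not depend on what the other sniffers do.

Expand both $\mathrm{KL}(Q\|P')$ and $I(W;X)=\mathrm{KL}(P_{W,X}\|P_W\times P_X)$ by the chain rule. All terms are nonnegative. For each sniffer, the terms for actions, for the output and for observations on channels other than $j$ agree in the two expansions, because $(W,X^i)\sim P$ under $Q$.

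Consider a probe of $j$. Drop the indices and write $s'=s_t^{i'}$. The term in $I(W;X)$ is $\mathrm{kl}(b,\frac12)$, while the term in $\mathrm{KL}(Q\|P')$ is

$$\mathrm{kl}\big(b+\zeta,\ \tfrac12+\Delta-hs'\big).$$

Its second argument lies in $[1/4,3/4]$. If $|b-\frac12|\le\frac14$, the two arguments differ by $(b-\frac12)-(\Delta-hr)$. Otherwise $\zeta=0$, and they differ by at most $|b-\frac12|+\frac14\le2|b-\frac12|$. In both cases, (2) bounds the term by $11\,\mathrm{kl}(b,\frac12)+11(\Delta-hr)^2$. Adding over the two sniffers gives

$$\mathrm{KL}(Q\|P')\le22\Big(I(W;X)+\sum_t\mathbb E_Q[s_t^1(\Delta-h_t^1r_t^1)^2]\Big).$$

By (5), the output of sniffer 1 is wrong for $\mu^\Delta$ with $Q$-probability $p\ge1/2$. The same event has $P'$-probability $p'\le\mathrm{err}_T(\Delta)$. Data processing gives

$$\mathrm{KL}(Q\|P')\ge p\ln\frac1{p'}-\ln2\ge\frac12\ln\frac1{4p'},$$

which proves (7). If $h_t$ depends only on $W$, the rule is a mixture of preset rules, so $p'\le\mathrm{err}^\circ_T(\Delta)$. ∎

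### B. Unmasked Probes Consume Entropy

The choice $h=\Delta/r$ cancels the sum in (7), but it is unavailable when $r$ is very small. To control these probes we enlarge the side variable.

Fix an integer $R\ge1$. Given $(W,X)\sim P$, draw $Z_1,\dots,Z_R$ independently from $Q(X^1\in\cdot\mid W,X^2=X)$, and put

$$W^+=(W,Z_1,\dots,Z_R).$$

The $Z_l$ are simulated partners of $X$, and each $(W,Z_l,X)$ has law $Q$. Since they are conditionally independent given $(W,X)$,

$$I(W^+;X)\le I(W;X)+R\,I_Q(X^1;X^2\mid W). \tag{8}$$

**Lemma 3.** *Let $C_t=\{s_t^1=1,\ r_t^1<R^{-2}\}$. Then*

$$Q(C_t)\le6\big(\mathbb H(s_t\mid W)-\mathbb H(s_t\mid W^+)\big)+\frac6R.$$

*Proof:* Put $J=I(s_t;W^+\mid W)$, which is the entropy difference above. Define

$$q=P(s_t=1\mid W),\qquad G=\{Q(C_t\mid W,X^2)\ge1/R\},\qquad\kappa=\mathbb E[q\,Q(G\mid W)].$$

The event $G$ is determined by $(W,X^2)$, and $Q(C_t\setminus G)\le1/R$. Apply (3) with $z=1$ to $\{s_t^1=1\}$ and $G$, conditionally on $W$. This gives

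$$Q(C_t)\le\frac1R+Q(s_t^1=1,\,G)\le\frac1R+I_Q(s_t^1;X^2\mid W)+(e-1)\kappa.$$

By symmetry, $I_Q(s_t^1;X^2\mid W)=I_Q(s_t^2;X^1\mid W)=I(s_t;Z_1\mid W)\le J$. Therefore

$$Q(C_t)\le\frac1R+J+(e-1)\kappa. \tag{9}$$

It remains to bound $\kappa$. The event $C_t$ is determined by $(W,X^1)$. Let $U$ be the event that $(W,Z_l)$ satisfies $C_t$ for some $l$. It is determined by $W^+$.

Whenever $(W,X)$ satisfies $G$, the conditional probability of $U$ is at least $1-(1-1/R)^R\ge1-1/e$. Thus $P(U\mid W)\ge(1-1/e)\,Q(G\mid W)$. On the other hand,

$$P(U,\ s_t=1)\le R\,Q(C_t,\ s_t^2=1)=R\,\mathbb E_Q[\mathbf 1_{C_t}r_t^1]\le\frac1R.$$

Apply (3) with $z=-1$ to $\{s_t=1\}$ and $U$, conditionally on $W$. We obtain $J\ge(1-1/e)^2\kappa-1/R$. Hence

$$(e-1)\kappa\le\frac{e^2}{e-1}\Big(J+\frac1R\Big)\le5\Big(J+\frac1R\Big).$$

Substituting into (9) completes the proof. ∎

We can now prove the main result.

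**Theorem 3.** *Let $0<\Delta_1<\dots<\Delta_m<\Delta_{m+1}=1/4$, with $\Delta_{k+1}\ge4\Delta_k$ for all $k$. For all $n\ge2$, $1\le M<K$ and $T$, every anonymous protocol satisfies*

$$\sum_{k=1}^m\frac1{T\Delta_k^2}\ln\frac1{4\,\mathrm{err}_T(\Delta_k)}\ \le\ 800\,\frac{\ln K}K+1200\sum_{k=1}^m\sqrt{\frac{\Delta_k}{\Delta_{k+1}}}. \tag{10}$$

*Proof:* Put $R_k=\lfloor\sqrt{\Delta_{k+1}/\Delta_k}\rfloor\ge2$, and let $W_1$ be constant. Given $W_k$, construct $Q$ with

$$h_t^i=\frac{\Delta_k}{r_t^i}\ \text{ if }r_t^i\ge R_k^{-2},\qquad h_t^i=0\ \text{ otherwise}.$$

This choice is allowed because $h_t^i\le R_k^2\Delta_k\le\Delta_{k+1}\le1/4$. Let $W_{k+1}=W_k^+$, formed with $R=R_k$. Write

$$I_k=I(W_k;X),\qquad\Phi_k=\sum_t\mathbb H(s_t\mid W_k).$$

Here $s_t^1(\Delta_k-h_t^1r_t^1)^2=\Delta_k^2\mathbf 1_{C_t}$. Lemmas 2 and 3 give

$$\frac1{T\Delta_k^2}\ln\frac1{4\,\mathrm{err}_T(\Delta_k)}\le44\Big(\frac{I_k}{T\Delta_k^2}+\frac{6(\Phi_k-\Phi_{k+1})}T+\frac6{R_k}\Big). \tag{11}$$

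By (6) and (8),

$$I_{k+1}-I_k\le11T\Delta_k^2R_k^3\le11T\Delta_{k+1}^2/R_k.$$

Since $I_1=0$ and the squared gaps grow by a factor of at least 16,

$$\sum_k\frac{I_k}{T\Delta_k^2}\le11\sum_l\frac1{R_l}\sum_{k>l}\frac{\Delta_{l+1}^2}{\Delta_k^2}\le12\sum_l\frac1{R_l}.$$

The entropy terms in (11) telescope, and $\Phi_{m+1}\ge0$. Binary entropy is concave and is at most $x\ln(e/x)$, which is increasing on $[0,1]$. Hence (5) gives

$$\frac{\Phi_1}T\le\frac2K\ln\frac{eK}2\le\frac{3\ln K}K.$$

Summing (11) bounds the left side of (10) by $792\ln K/K+792\sum_k1/R_k$. Finally, $1/R_k\le\frac32\sqrt{\Delta_k/\Delta_{k+1}}$. ∎

The interference used in this proof is mild. It involves two sniffers and one channel, and at gap $\Delta_k$ it changes a success probability by at most $\Delta_{k+1}$. For $M\le K/2$ it only *lowers* that probability, which agrees with the description of collisions in [1]. The proof needs only sniffers 1 and 2 to be identical.

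### C. Interference Fixed in Advance

The rule in Theorem 3 reacts to the sniffers' histories. The loss remains unbounded without this ability.

**Theorem 4.** *Let $m\ge2$ and $0<\Delta_1<\dots<\Delta_{m+1}=1/4$, with $\Delta_{k+1}\ge m\Delta_k$ for all $k$. For all $n\ge2$, $1\le M<K$ and $T$, every anonymous protocol satisfies*

$$\sum_{k=1}^m\frac1{T\Delta_k^2}\ln\frac1{4\,\mathrm{err}^\circ_T(\Delta_k)}\le800\sqrt m.$$

*Proof:* Put $\theta=m^{-1/2}$ and let $W_1$ be constant. Given $W_k$, let $q_{k,t}=P(s_t=1\mid W_k)$. Construct $Q$ with $h_t=\Delta_k/q_{k,t}$ if $q_{k,t}\ge\theta$, and $h_t=0$ otherwise. These attenuations depend only on $W_k$ and are at most $1/4$. Let $W_{k+1}=W_k^+$ with $R=1$.

We have $\mathbb E_Q[s_t^1h_t^2r_t^1]\le\mathbb E[q_{k,t}h_t^2]\le\Delta_k^2/\theta$. Thus (6) and (8) give

$$I(W_k;X)\le\frac{11T}\theta\sum_{l<k}\Delta_l^2\le\frac{11T\sqrt m\,\Delta_k^2}{m^2-1}\le\frac{8T\Delta_k^2}{\sqrt m}.$$

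Abbreviate $q=q_{k,t}$ and $q^+=q_{k+1,t}$. Identify $(W_k,Z_1,X)$ with $(W_k,X^1,X^2)$. Then $r_t^1=\mathbb E[q^+\mid V_t^1]$ and $q=\mathbb E[q^+\mid W_k]$. Splitting according to whether $q<\theta$ and using Jensen's inequality,

$$\Delta_k^{-2}\,\mathbb E_Q[s_t^1(\Delta_k-h_tr_t^1)^2]\le\theta+\mathbb E\Big[\frac{(q^+-q)^2}{q^2}\mathbf 1\{q\ge\theta\}\Big].$$

Put $x=q+\theta$ and $y=q^++\theta\le2$. We use the identity

$$\frac{(y-x)^2}{x^2y}=\frac1y-\frac1x+\frac{y-x}{x^2},$$

whose last term has mean zero. Since $x\le2q$ when $q\ge\theta$, the expectation on the right of the previous display is at most

$$8\Big(\mathbb E\frac1{q_{k+1,t}+\theta}-\mathbb E\frac1{q_{k,t}+\theta}\Big).$$

For each $t$, these differences sum over $k$ to at most $8/\theta$. By (7), the sum in the theorem is at most $44(8\sqrt m+m\theta+8/\theta)=748\sqrt m$. ∎

## VI. THE PRICE OF ANONYMITY

We first consider protocols that must work at every gap.

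**Corollary 1.** *Fix $n\ge2$, $1\le M<K$ and a real $\beta$. An anonymous protocol and a constant $c>0$ with*

$$E(\Delta)\ge\frac{c\,\Delta^2}{\ln^\beta(1/\Delta)}\quad\text{for all }0<\Delta\le1/4$$

*exist if and only if $\beta>1$.*

*Proof:* For $\beta>1$, use Theorem 1 with $w_\tau$ proportional to $\tau^{-\beta}$.

For the converse, put $\delta_i=1/(4(i!)^4)$, so that $\delta_1=1/4$ and $\sqrt{\delta_i/\delta_{i-1}}=i^{-2}$. Apply Theorem 3 to $\delta_{m+1}<\dots<\delta_2$. Letting $T\to\infty$ and then $m\to\infty$ gives

$$\sum_{i\ge2}\frac{E(\delta_i)}{\delta_i^2}\le\frac{800}e+1200\sum_{i\ge2}i^{-2}<\infty.$$

We have $1<\ln(1/\delta_i)\le5i\ln i$ for $i\ge2$. If $\beta\le1$, the left side is therefore at least $\sum_{i\ge2}c/(5i\ln i)=\infty$. ∎

For a lone sniffer, [2] gives an error bound $C\exp(-cT/H_2)$ with constants depending only on $K$. No anonymous protocol, FDSME included, has such a bound with constants depending only on $n$ and $K$. By Theorem 4, this is so even against preset interference.

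The next corollary applies to every finite budget.

**Corollary 2.** *Let $0<\varepsilon\le1/64$, and let $m$ be the largest integer with $m^{2m}\le1/(4\varepsilon)$, so that $m=\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$. For every anonymous protocol and every $T$, there are $\Delta,\Delta'\in[\varepsilon,1/4]$ with*

$$\mathrm{err}_T(\Delta)\ge\frac14\exp\Big(-\frac{1500\,T\Delta^2}m\Big),\qquad\mathrm{err}^\circ_T(\Delta')\ge\frac14\exp\Big(-\frac{800\,T\Delta'^2}{\sqrt m}\Big).$$

*Conversely, with $\ell=\lfloor\log_2(1/\varepsilon)\rfloor+1$, ABE attains $\mathrm{err}_T(\Delta)\le2K\ell\exp(-T\Delta^2/(336K'\ell))$ for all $\Delta\ge\varepsilon$.*

*Proof:* Take $\Delta_k=\frac14m^{-2(m+1-k)}$ in Theorems 3 and 4, and select the smallest term of each sum. For ABE, take $w_\tau=1/\ell$ for $\tau\le\ell$ and $w_\tau=0$ afterwards. ∎

For well-separated gaps, the bounds also match in their dependence on $K$. Call $0\le E_1\le\dots\le E_m$ *attainable* if one anonymous protocol has $E(\Delta_k)\ge E_k$ for all $k$. The ordering is no restriction, since $E(\cdot)$ is nondecreasing.

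**Corollary 3.** *Let $2\le n\le K$, and let $0<\Delta_1<\dots<\Delta_{m+1}=1/4$ with $\Delta_{k+1}\ge(mK)^2\Delta_k$. Put $g_k=E_k/\Delta_k^2$. There are absolute constants $c,C>0$ such that attainability implies*

$$\max_kg_k\le\frac CK,\qquad\sum_kg_k\le\frac{C\ln K}K,$$

*and is implied by*

$$\max_kg_k\le\frac cK,\qquad\sum_kg_k\le\frac{c\ln K}{K\ln n}.$$

*Proof:* Lemma 2 with constant $W$ and $h=0$, together with (5), gives $g_k\le88/K$. In Theorem 3 the square roots sum to at most $1/K$, which gives the second necessary condition. Sufficiency follows from Theorem 2, because $K'\le16K$ and $d\ge\ln K/(2\ln(16n))$. ∎

Thus, for fixed $n$, serving $m$ such gaps equally well costs a factor $\Theta(1+m/\ln K)$ compared with (1). Dividing time among the gaps would cost a factor $m$. The further factor $\ln K$ allowed by the entropy bound is attained by MDH.

## VII. CONCLUSION

When collisions are silent and can corrupt observations, distinct identifiers are worth an unbounded factor in the error exponent of channel selection. Private randomness replaces them at any one gap, but cannot do so at all gaps together. Table I collects the results.

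**TABLE I.** Exponents divided by $\Delta^2$, for fixed $n\le K$. In the last three rows $K$ is also fixed. Interference is adaptive except in the last row.

| Sniffers and gaps | Attainable | Converse |
|---|---|---|
| Identifiers, all gaps | $\Omega(1/K)$ | |
| Anonymous, $m$ separated gaps | $\Omega\big(\frac1K\min\{1,\frac{\ln K}m\}\big)$ | same order |
| Anonymous, all gaps | $\Omega(\ln^{-\beta}\frac1\Delta)$ for $\beta>1$ | impossible for $\beta\le1$ |
| Anonymous, gaps $\ge\varepsilon$ | $\Omega(1/\ln\frac1\varepsilon)$ | $O(\ln\ln\frac1\varepsilon/\ln\frac1\varepsilon)$ at some gap |
| The same, preset interference | $\Omega(1/\ln\frac1\varepsilon)$ | $O\big((\ln\ln\frac1\varepsilon/\ln\frac1\varepsilon)^{1/2}\big)$ at some gap |

Three questions remain open: the factor $\ln\ln(1/\varepsilon)$ in Corollary 2, the factor $\ln n$ in Corollary 3, and the exact order under preset interference. Our converse also uses interference that varies over time, and says nothing about collisions whose effect is the same in every slot.
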